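# Bandwidth Fee Mechanisms with Linear Costs: A Sharp Welfare Threshold at $k/(e-1)$ Validators

Claude

*Autonomous unpublished manuscript*

## Abstract

A bandwidth fee mechanism (BFM), introduced by Fassman, Kelkar, Marsh and Wu (2026), charges users for sending each transaction through one source validator to $k$ attesters. Costs and capacities are private, and both users and validators can inject fake bids. Their incentive-compatible BFM takes its prices as given and has no welfare guarantee. We ask how much welfare is attainable when the mechanism must find the prices itself. Our benchmark $\mathrm{OPT}_{-d}$ is the first-best welfare that survives the worst deletion of $d$ validators. For linear costs, we find a sharp threshold at $d\approx k/(e-1)$.

- If $d\le(1-\varepsilon)k/(e-1)$ for a fixed $\varepsilon>0$, and there are at least $d+k+1$ validators, then an incentive-compatible BFM can guarantee only an $e^{-\Omega(k)}$ fraction of $\mathrm{OPT}_{-d}$.
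- For an explicit $r=k/(e-1)+O(1)$, we give a prior-free BFM that is incentive compatible for every individual user and validator and has welfare at least $(1-O(k/K_{\min}))\,\mathrm{OPT}_{-r}$. Here $K_{\min}$ is the smallest capacity, assumed to be at least $26(k+1)$. The mechanism is randomized, penalizes unfinished work, covers validators' costs in expectation, and never runs a deficit.
- For arbitrary cost shapes, no non-trivial BFM resists two colluding validators, even if every data transfer is perfectly monitored. Non-delegable data receipts therefore cannot restore exact coalition resistance.

## 1 Introduction

Many blockchains disseminate a transaction before they order it. A source validator forwards the data to $k$ attesters, whose signatures certify its availability. Transaction fee mechanisms [Rou21, CS23, SCW23] charge for block space and leave this communication unpriced. Fassman, Kelkar, Marsh and Wu [FKMW26] proposed bandwidth fee mechanisms to fill the gap. They proved two impossibility results for coalitions, and gave a greedy posted-price mechanism from which no single user or validator wants to deviate.

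**Insufficiency of posted prices.** A price should determine which transactions are worth their bandwidth and who should carry them. The mechanism of [FKMW26] receives its base fee and reward rate as parameters. Its guarantee is a $(2k+1)$-approximation, up to an additive term, to the *throughput* attainable at those same prices when capacity is the bottleneck. If the fee exceeds all values, or the reward rate is below all costs, it serves nobody. The accompanying update rule adjusts the fee, but keeps the reward rate fixed and assumes honest validators.

Finding the prices within the mechanism faces three obstacles. Validators can move a price by misreporting cost or capacity. They can also move it by bidding as users. Finally, each transaction needs $k+1$ *distinct* validators, so a single fee must fund $k+1$ information rents. This last obstacle persists in large systems, where $k$ is typically about a third of the validator set.

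### 1.1 Our Contributions

**A benchmark for price discovery.** First-best welfare is out of reach even in bilateral trade [MS83], so we measure the cost of incentives in validators. Let $\mathrm{OPT}_{-d}$ be the welfare of an omniscient planner, free of incentive and budget constraints, after an adversary deletes $d$ validators. A protocol that tolerates $f$ crashes can promise no more than $\mathrm{OPT}_{-f}$ in any case.

As in [FKMW26], UIC means that no user gains by deviating, and $c$-VIC means that no coalition of at most $c$ validators does.

**Impossibility below the threshold.**

**Theorem 1.1.** *Let $0<\varepsilon\le1$ and $d\le(1-\varepsilon)\frac{k+1}{e-1}$, and let there be $m\ge d+k+1$ validators with linear costs. If a $1$-VIC BFM always has expected welfare at least $\alpha\cdot\mathrm{OPT}_{-d}$, where $\alpha\in[0,1]$, then*
$$\alpha\le 200\,\varepsilon^{-2}e^{-\varepsilon^2k/100}.$$
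*This holds even with one user and arbitrarily large public capacities.*

**The harmonic-quota BFM.** Define
$$r=r(k):=\min\Big\{j\ge1:\ \frac1j+\frac1{j+1}+\dots+\frac1{j+k}<1\Big\}\ \le\ \Big\lceil\frac{k+1}{e-1}+\frac12\Big\rceil .$$
Our main result is that $r$ deletions suffice, with private capacities and fake bids.

**Theorem 1.2.** *Let $k\ge1$. Suppose costs are linear and the smallest capacity satisfies $K_{\min}\ge26(k+1)$. There is a randomized polynomial-time BFM, with no prior and no price parameters, that satisfies UIC and $1$-VIC and has expected welfare at least*
$$\Big(1-\frac{4k+2}{K_{\min}}\Big)\cdot\mathrm{OPT}_{-r}$$
*on every instance. It is budget feasible for every outcome of its coins, covers each validator's cost in expectation, and imposes a finite penalty for unfinished work.*

The capacity assumption says that each validator can source 26 transactions per round. The factor is a rounding loss. It always exceeds $11/13$, and it disappears if the benchmark's capacities are lowered by $4k+2$ units.

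Taking $\varepsilon=\sqrt{200\ln k/k}$ in Theorem 1.1 shows that the transition is sharp. Within a window of $O(\sqrt{k\log k})$ deletions around $k/(e-1)$, the best guarantee rises from $o(1)$ to $1-O(k/K_{\min})$.

For the usual threshold $k=f+1$ with $f\ge4$, we have $r\le f$. Under the assumptions of Theorem 1.2, and up to the rounding loss, private information and self-interest therefore cost no more than the crashes that the protocol already tolerates.

**Impossibility against coalitions under perfect monitoring.** The proof in [FKMW26] that $2$-VIC is impossible uses shared signing keys. That paper suggests non-delegable receipts as a possible way around it. We show that no monitoring technology restores exact $2$-VIC, so Theorem 1.2 cannot be extended to pairs of validators.

**Theorem 1.3.** *Let $k\ge1$, and let the cost shapes be arbitrary strictly increasing functions vanishing at zero. Every $2$-VIC BFM routes no transaction, even if keys cannot be shared and rewards may depend on all physical transfers.*

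### 1.2 Additional Related Work and Future Directions

**Two-sided blockchain markets.** Proo$\varphi$ [WZY+24] is a budget-balanced double auction for proof generation that elicits values and costs truthfully. Its authors show that capacity misreports and fake user bids can be profitable, and mitigate both outside the core auction. Resonance [BD24] is efficient in equilibrium under general constraints, using competing brokers who know all types. Garimidi, Neuder and Roughgarden [GNR26] spread work over suppliers for the sake of decentralization. We spread it to reduce rents.

**Trade reduction.** McAfee [McA92] obtains budget balance by giving up one trade. The idea extends to trades that need several agents [BW05, GGP07], where one discards a whole set of agents able to complete a trade. Multi-unit traders have been handled by padding [Chu09] and random sampling [SHA18]. These results do not cover sellers who inject bids or who must be distinct within each of many trades. Our benchmark is in the spirit of [BK96, BGG20], and our threshold shows that about $58\%$ of one trade's worth of sellers is enough.

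**Origins of the techniques.** Anari, Goel and Nikzad [AGN14] showed that a logarithmic allocation rule attains the optimal ratio $1-1/e$ for budget-feasible procurement in large markets. Our quotas are a rank-based relative of their rule. Theorem 1.1 combines their hard cost distribution with a concentration argument of the kind used for public goods [MP90]. The first step of Theorem 1.3 is the known observation that side payments make one agent's utility independent of another's report [Sch00, GH05]. Our capacity tests are a form of probabilistic verification [CESY12]. The main new ingredient is a price curve that covers the rents, makes fake bids unprofitable, and supports the benchmark's cost curve.

**Future directions.** The posted-price mechanism of [FKMW26] allows nonlinear costs and needs neither randomness nor penalties. Theorem 1.2 has none of these features. Our penalty can be very large, and it falls on every member of a failed route. Reaching the threshold without penalties, or for convex costs, remains open.

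## 2 Technical Overview

Start with one transaction, unlimited capacities, and unit costs $c_1\le c_2\le\cdots$. The source spends $k+1$ units of bandwidth and each attester spends one.

**A strawman attempt: the cheapest route.** Suppose we choose the cheapest route and pay threshold prices. If $k+1$ validators have cost near $0$ and the rest have cost $1$, we pay about $k+1$. Deleting $d\le k$ validators leaves a route of cost about $d$. This rule therefore needs $k+1$ deletions.

**Harmonic quotas.** Instead, spread the source role evenly over the $r$ cheapest validators, and the $j$-th attester role evenly over the $r+j$ cheapest. The expected number of roles held by a validator is at most $\frac1r+\dots+\frac1{r+k}<1$, so the roles can go to distinct validators. A role spread over the $\ell$ cheapest has threshold price $c_{\ell+1}$ per unit. The total reward is therefore
$$(k+1)c_{r+1}+c_{r+2}+\dots+c_{r+k+1}.$$
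This is exactly the cost of the best route after the $r$ cheapest validators are deleted.

**Running example.** For $k=1$ we have $r=2$. The three cheapest validators get expected loads $\frac43,\frac43,\frac13$ and rewards $c_3+\frac{c_4}3,\ c_3+\frac{c_4}3,\ \frac{c_4}3$. The rewards sum to $2c_3+c_4$.

**Capacities and fake bids.** With $t$ transactions, we cap the joint load of any $a$ validators at $t$ times the sum of the $a$ largest quotas, and fill greedily by cost. The price depends on how many validators are limited by quotas rather than capacity, after any one validator is left out. This price bounds the total reward per transaction. It also bounds the rate at which extra transactions raise one validator's rent, so a fake bid costs at least what it earns.

**Overstated capacity.** Unused capacity affects the price, which makes overstating it attractive. We therefore implement the expected loads by a lottery that occasionally calls on all the capacity that could have affected the price.

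## 3 Background and Preliminaries

**Notations.** We write $[m]=\{1,\dots,m\}$, $u^+=\max\{u,0\}$ and $x(S)=\sum_{i\in S}x_i$. The sets $S+i$ and $S-i$ are $S\cup\{i\}$ and $S\setminus\{i\}$.

**Fact 3.1** ([Mye81]). *If $U(c)\ge U(c')+(c'-c)G(c')$ for all $c,c'$ in an interval, then $G$ is nonincreasing and $U(c)-U(c')=\int_c^{c'}G(z)\,dz$.*

**Fact 3.2** (see [Sch03]). *A fractional network flow with integer supplies is a convex combination of integer flows that round each arc up or down. The edges of a bipartite multigraph of maximum degree $T$ split into $T$ matchings. Both decompositions can be found in polynomial time.*

We also use Hoeffding's inequality. A sum of $M$ independent $[0,1]$-valued variables exceeds its mean by $s$ with probability at most $e^{-2s^2/M}$, and the same bound holds for the lower tail.

## 4 Models and Definitions

We use the single-round planner model of [FKMW26].

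**Routes.** There are $m$ validators. A *route* consists of a source and $k\ge1$ attesters, all distinct. It places load $k+1$ on the source and load $1$ on each attester, for a total of $q:=2k+1$. On one route, any $j$ validators together carry at most $w(j)$, where
$$w(0)=0,\qquad w(j)=\min\{k+j,q\}\quad(j\ge1).$$
A *routing* assigns routes to some of the transactions. We write $x_i$ for the total load it places on validator $i$.

**Players.** Each user has one transaction and a private value. Validator $i$ has a private integer capacity $K_i$ and a private scalar $c_i>0$. Load $x$ costs it $c_ig_i(x)$, where the public shape $g_i$ is strictly increasing and $g_i(0)=0$. Costs are *linear*, meaning $g_i(x)=x$, everywhere except in Section 5.1. Utilities are quasilinear, and a validator that exceeds its capacity gets utility $-\infty$.

**Mechanisms.** A BFM maps reports and bids to a possibly random routing, charges finalized transactions, and pays rewards. As in [FKMW26], rewards may be negative. Under honest behavior we require that:

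- loads respect capacities;
- only finalized transactions pay, and they pay at most their bids;
- each validator's expected reward covers its expected cost;
- total rewards do not exceed total payments (*budget feasibility*).

Expectations are over the planner's coins only. Our impossibility results need budget feasibility only in expectation.

**Strategies.** A user may misreport and add fake bids, which have no value. A validator may misreport cost and capacity, add fake bids, and deviate during dissemination after seeing the routing. A route whose members are honest is finalized. Honest attesters sign only data they have received, and receiving data consumes bandwidth. Hence a lone deviator whose routes are all finalized as assigned spends at least its assigned load.

**Incentive compatibilities.** A BFM is *UIC* if honesty maximizes each user's expected utility, for every type profile, when everyone else is honest. It is *$c$-VIC* if the same holds for the joint utility of every set of at most $c$ validators.

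**Welfare.** The welfare of a routing is the total value of its transactions minus the validators' costs. Let $\mathrm{OPT}(S)$ be the largest welfare of a capacity-feasible routing that uses only validators in $S$. Then
$$\mathrm{OPT}_{-d}:=\min_{|X|\le d}\mathrm{OPT}([m]\setminus X).$$

## 5 Impossibility Results

### 5.1 Validator Coalitions under Perfect Monitoring

*Proof of Theorem 1.3.* Fix the bids and capacities. We consider only deviations that misreport a cost and then disseminate honestly, so monitoring is irrelevant. At a cost profile $\mathbf c$, let $U_i(\mathbf c)$ be the honest utility of $i$, and let $G_i(\mathbf c)=\mathbb E[g_i(x_i)]$.

Fix $j\ne i$ and vary only $c_j$. Validator $j$ cannot gain by misreporting, so $U_j$ satisfies the hypothesis of Fact 3.1 with $G=G_j$. The pair $\{i,j\}$ cannot gain from a misreport by $j$, so $U_i+U_j$ satisfies it with the same $G$. Subtracting shows that $U_i$ does not depend on $c_j$. Thus $U_i$ depends only on $c_i$.

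By Fact 3.1 for validator $i$, for every $\mathbf c$ and every $\Lambda>0$,
$$\tfrac{c_i}2\,G_i(\mathbf c)\ \le\ U_i(c_i/2)-U_i(c_i)\ \le\ \tfrac{c_i}2\,G_i(c_i/2,\Lambda,\dots,\Lambda),$$
where in the last profile all other validators have scalar $\Lambda$. Every route contains one of them. Expected costs are at most expected rewards, which are at most the sum of the bids. So the probability that anything is routed in that profile is $O(1/\Lambda)$.

Since $g_i(x_i)\le g_i(K_i)$, the right side tends to $0$ as $\Lambda\to\infty$. Hence $G_i(\mathbf c)=0$ for all $i$ and $\mathbf c$. ∎

### 5.2 Welfare below the Threshold

*Proof of Theorem 1.1.* Let $M=d+k+1$ and $\Delta=M/e-d$. The assumption on $d$ gives
$$\Delta\ge\frac{\varepsilon(k+1)}e,\qquad M\le\frac{e(k+1)}{e-1}.\tag{1}$$

**The instance.** Draw $c_1,\dots,c_M$ independently from the distribution function $F(z)=\frac1{e(1-z)}$ on $[0,\bar c]$, where $\bar c=1-1/e$. This distribution has an atom of mass $1/e$ at zero and mean $1-2/e$. Set $c_i=1$ for $i>M$, and put
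$$v=M(1-2/e)+\Delta/2<M/2 .$$
Validator $i$ has unit cost $1+c_i$ and any fixed capacity of at least $k+1$. The only user has value $q+v$.

Every route has total load $q$. After subtracting each validator's load from its reward, and $q$ from the payment of a served user, we may treat the costs as $c_i$ and the value as $v$.

Let $Z$ be the number of zero costs and let $\gamma=e^{-\Delta^2/(8M)}$. By Hoeffding's inequality, each of the following fails with probability at most $\gamma$:
$$Z\ge\frac Me-\frac\Delta4,\qquad \sum_{i\le M}c_i\le v-\frac\Delta4,\qquad Z\le\frac Me+\frac\Delta4 .$$

**The benchmark.** Suppose the first two events hold, so that $Z>d$. After any $d$ deletions, at least $k+1$ of the first $M$ validators remain, and one of them has cost zero. With that one as the source, we get a route of cost at most $v-\Delta/4$. Therefore
$$\mathbb E[\mathrm{OPT}_{-d}]\ge(1-2\gamma)\Delta/4 .$$

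**The mechanism.** Fix $i\le M$ and the other costs, and let $\bar x_i(z)$ be the expected load of $i$ at cost $z$. By Fact 3.1 and individual rationality, its expected reward at cost $c$ is at least $c\bar x_i(c)+\int_c^{\bar c}\bar x_i$. Averaging over $c$ and using $zF'(z)+F(z)=F'(z)$, its expected reward is at least
$$\int_0^{\bar c}\big(zF'(z)+F(z)\big)\bar x_i(z)\,dz=\mathbb E\big[x_i\mathbf 1_{\{c_i>0\}}\big].$$
For $i>M$ the same bound is individual rationality.

Let $I$ indicate that the user is served. Every route has at least $(k+1-Z)^+$ members of positive cost, so budget feasibility gives
$$\mathbb E\big[I\cdot\big(v-(k+1-Z)^+\big)\big]\ge0 .$$
On the third event, $k+1-Z\ge v+\Delta/4$. Hence $\mathbb E[I]\le\gamma+4v\gamma/\Delta\le2.4\,\gamma M/\Delta$. The expected welfare is at most $v\,\mathbb E[I]\le1.2\,\gamma M^2/\Delta$.

If $\gamma\le1/4$, comparing with the benchmark gives $\alpha\le10\gamma(M/\Delta)^2$. If $\gamma>1/4$, this bound exceeds $1$ and holds trivially. Finally, (1) gives $10(M/\Delta)^2\le200/\varepsilon^2$ and $\Delta^2/(8M)\ge\varepsilon^2k/100$. ∎

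## 6 The Harmonic-Quota Mechanism

Throughout this section, true capacities are at least $K_0:=26(k+1)$.

### 6.1 Quotas and Prices

**Quotas.** For every $j\ge1$, convexity of $1/x$ gives
$$\ln\frac{j+k+1}{j}<\sum_{\ell=j}^{j+k}\frac1\ell<\ln\frac{j+k+1/2}{j-1/2}.$$
Hence $\frac{k+1}{e-1}<r\le\lceil\frac{k+1}{e-1}+\frac12\rceil$. In particular, $r\ge2$ and $r>k/2$. Let $\eta=\sum_{\ell=r}^{r+k}1/\ell<1$.

Set $\omega_r=k+1$, $\omega_{r+1}=\dots=\omega_{r+k}=1$, and $\omega_\ell=0$ otherwise. Define
$$\rho(a)=\sum_\ell\omega_\ell\min\{a/\ell,1\},\qquad y_a=\rho(a)-\rho(a-1)=\sum_{\ell\ge a}\frac{\omega_\ell}\ell,\qquad\sigma(a)=\sum_{\ell\le a}\omega_\ell .$$
The function $\rho$ is concave and nondecreasing. It is at most $q$, with equality exactly when $a\ge r+k$. Direct substitution gives
$$\sigma(a)=\rho(a)-a\,y_{a+1}=w\big((a+1-r)^+\big),\tag{2}$$
$$\rho(a)\le k+\eta a,\qquad y_1=k/r+\eta<\min\{3,\tfrac34(k+1)\}.\tag{3}$$

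**Heavy sets.** Let $V$ be the set of validators reporting $K_i\ge K_0$, and put $\kappa_i=K_i-q$. For $S\subseteq V$ and real $t\ge0$, let
$$\Phi_t(S)=\min_{A\subseteq S}\big\{t\rho(|A|)+\kappa(S\setminus A)\big\}.$$
The *heavy set* $H_t(S)$ is the largest minimizer. For $i\notin P$, write $\mu_t(i\mid P)=\Phi_t(P+i)-\Phi_t(P)$. The next lemma collects standard polymatroid arguments.

**Lemma 6.1.**

1. *$H_t(S)$ is well defined. It weakly grows when $S$ or $\kappa$ grows, or when $t$ decreases.*
2. *$\Phi_t$ is monotone and submodular. As a function of $t$, $\Phi_t(S)$ is concave and piecewise linear, vanishes at $0$, and has slope $\rho(|H_t(S)|)\le q$ away from its breakpoints.*
3. *$\mu_t(i\mid P)$ is nonincreasing in $P$, nondecreasing in $t$ and $\kappa_i$, and at most $\min\{\kappa_i,\ t\,y_{|H_t(P)|+1}\}$. For $s\le s'\le t$,*
$$\mu_{s'}(i\mid P)-\mu_s(i\mid P)\le(s'-s)\big(q-\rho(|H_t(P)|)\big).$$
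4. *In the range $\kappa_i\ge y_1t$, neither $H_t$ nor $\Phi_t$ depends on $\kappa_i$.*

*Proof.* (1) The minimizers are the maximizers of the supermodular function $\psi(A)=\kappa(A)-t\rho(|A|)$. Let $A$ be a maximizer for $(S,\kappa,t)$. Let $A'$ be one for $(S',\kappa',t')$, where $S\subseteq S'$, $\kappa\le\kappa'$ and $t\ge t'$. Then
$$\psi'(A\cup A')-\psi'(A')\ge \psi(A\cup A')-\psi(A')\ge \psi(A)-\psi(A\cap A')\ge0 .$$
So $A\cup A'$ is a maximizer for the primed data. This proves both statements.

(2) Let $A,A'$ be minimizers for $S,S'$. Using $A\cup A'$ and $A\cap A'$ as candidates for $S\cup S'$ and $S\cap S'$ proves submodularity. If $S\subseteq S'$, using $A'\cap S$ for $S$ proves monotonicity. In $t$, the function is a minimum of finitely many affine functions, and $A=S$ gives value $0$ at $t=0$.

(3) Monotonicity in $P$ is submodularity, and monotonicity in $\kappa_i$ is immediate. The candidates $H_t(P)$ and $H_t(P)+i$ for $\Phi_t(P+i)$ give the upper bound. For almost every $s\le t$, the derivative of $\mu_s(i\mid P)$ is $\rho(|H_s(P+i)|)-\rho(|H_s(P)|)$. By part 1, it lies between $0$ and $q-\rho(|H_t(P)|)$.

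(4) In this range, adding $i$ to $A$ never increases the objective. For $S\ni i$ we may therefore minimize over sets containing $i$, and $\kappa_i$ no longer appears. ∎

**Prices.** Let $S_z=\{i\in V:c_i\le z\}$. For integers $t\ge1$, define
$$a_t(S)=\min_{i\in S}|H_t(S-i)|,\qquad\lambda_t(S)=q-\sigma(a_t(S)),\qquad\pi_t=\int_0^\infty\lambda_t(S_z)\,dz\in(0,\infty],$$
with $a_t(\emptyset)=0$. With unlimited capacities, $a_t(S)=|S|-1$ for nonempty $S$, and $\pi_t$ is the total reward computed in Section 2.

By Lemma 6.1(1), $a_t(S)$ is nondecreasing in $\kappa$ and nonincreasing in $t$. It is also nondecreasing in $S$, since a new member $j$ contributes the term $|H_t(S)|\ge a_t(S)$ to $a_t(S+j)$. Consequently $\pi_t$ is nondecreasing in $t$ and in each cost, and nonincreasing in each capacity.

### 6.2 The Mechanism

> **Harmonic-Quota Mechanism**
>
> **Allocation.** Ignore validators outside $V$. Sort the bids as $b_1\ge\dots\ge b_N$, breaking ties independently of the validators' reports, and set $b_{N+1}=0$. Let $T$ be the largest $t$ with $b_t\ge\pi_t$. If there is none, set $T=0$ and stop.
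>
> Order $V$ by reported cost, breaking ties by index, and let $P_i$ be the set of predecessors of $i$. The *target* of $i$ is $\beta_i=\mu_T(i\mid P_i)$. Serve the top $T$ bids with a routing $\mathcal R$ drawn from the lottery of Lemma 6.3.
>
> **Payment.** Each finalized transaction pays $p=\max\{\pi_T,b_{T+1}\}$.
>
> **Reward.** Let $\beta_i(z)$ be the target that $i$ would get by reporting cost $z$, with $T$ recomputed. If every route containing $i$ is finalized as assigned, then $i$ receives
> $$\mathsf{rew}_i=c_i\beta_i+\int_{c_i}^\infty\beta_i(z)\,dz .$$
> Otherwise it receives $-Tp/\Pr[\mathcal R]$.

By the monotonicity of prices and Lemma 6.1(3), both $T$ and $\beta_i$ are nonincreasing in $c_i$ and nondecreasing in $K_i$. We refer to this as *monotonicity*.

Suppose $T\ge1$. Then $\pi_T<\infty$, so $|H_T(V)|\ge a_T(V)\ge r+k$ and $\Phi_T(V)=qT$. By submodularity, $\beta(A)\le\sum_{i\in A}\mu_T(i\mid P_i\cap A)=\Phi_T(A)$. Thus
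$$\beta(V)=qT,\qquad\beta(A)\le T\rho(|A|),\qquad0\le\beta_i\le\kappa_i .\tag{4}$$
Call $i$ *active* if $\beta_i>0$. By (4), at least $r+k\ge k+2$ validators are active. Since $\beta(S_z)=\Phi_T(S_z)$, the cost of the targets is
$$C:=\sum_ic_i\beta_i=\int_0^\infty\big(qT-\Phi_T(S_z)\big)\,dz .\tag{5}$$

### 6.3 Feasibility

**Lemma 6.2 (Rounding).** *Suppose $\beta\ge0$, $\beta(V)=qT$, and $\beta(A)\le T(k+|A|)$ for all $A$. There is a lottery over routings of $T$ transactions with $\mathbb E[x]=\beta$ and $x_i<\beta_i+k+1$ in every outcome.*

*Proof.* Choose real source counts $B_i$ with sum $T$ and
$$(\beta_i-T)^+/k\le B_i\le\beta_i/(k+1).$$
This is possible for three reasons. Each interval is nonempty because $\beta_i\le(k+1)T$. The lower ends sum to at most $T$, by the hypothesis for $A=\{i:\beta_i>T\}$. The upper ends sum to at least $T$.

The attestation counts $A_i=\beta_i-(k+1)B_i$ are nonnegative, sum to $kT$, and satisfy $A_i+B_i\le T$. View $B_i$ and $A_i$ as flows into node $i$ from two supply nodes, and $A_i+B_i$ as the flow from $i$ to a sink. Round this flow by Fact 3.2. The load $(A_i+B_i)+kB_i$ keeps its expectation and rises by less than $k+1$.

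Given the integer counts, split the $kT$ attestations into $k$ roles of $T$ each, and let sourcing be one more role. In the bipartite multigraph of roles and validators, roles have degree $T$ and validators have degree at most $T$. It splits into $T$ matchings. Each matching covers all $k+1$ roles and is therefore a route. ∎

**Lemma 6.3 (Capacity tests).** *Let $L=\lceil y_1T\rceil+q$. The targets are the expected loads of a lottery over routings that respect the reported capacities. If $L>K_0$, the lottery can be chosen so that each active validator $i$ gets load exactly $\min\{K_i,L\}$ with positive probability.*

*Proof.* By (3) and (4), Lemma 6.2 applies to the targets. Its routings use only active validators and satisfy $x_j<K_j-k$ and $x_j<L$. This settles the case $L\le K_0$.

Suppose $L>K_0$. Since $L\le3T+q$, we have $T>8k+8$. Fix an active $i$ and one routing from Lemma 6.2. We raise the load of $i$ to $\min\{K_i,L\}$. While its load is at most $L$, it sources at most $L/(k+1)<3T/4+2$ routes, by (3). So more than $2k$ routes have another source.

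While the shortfall exceeds $k$, make $i$ the source of such a route. If $i$ attests there, exchange its role with the source's, which adds $k$. Otherwise replace the source, which adds $k+1$. No other load increases.

Let $s\in\{0,\dots,k\}$ be the remaining shortfall. There are two cases.

- If $i$ is absent from at least $k$ routes, let it replace an attester in $s$ of them.
- Otherwise $i$ attests in at least $k+1$ routes. Exchange it with the source in one of them. In $k-s$ others, replace it by an active validator not on that route. One exists because at least $k+2$ are active.

Other loads rise by at most $k$, so all capacities are respected. Call the result the *test* of $i$.

Let $\bar x$ be the average load vector of the tests. Let $\xi$ be the minimum of $1-\eta$ and the positive targets. Put
$$\delta=\frac{\xi}{2qT},\qquad\beta'=\frac{\beta-\delta\bar x}{1-\delta}.$$
Then $\beta'(V)=qT$, the vector $\beta'$ vanishes on inactive validators, and $|\beta'(A)-\beta(A)|\le\xi$ for all $A$. So $\beta'\ge0$, and by (3) and (4) it satisfies the hypothesis of Lemma 6.2. The resulting loads are below $\kappa_i+k+2\le K_i$. Use that lottery with probability $1-\delta$, and a uniformly random test with probability $\delta$. ∎

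It follows that $\mathsf{rew}_i$ covers the expected cost $c_i\beta_i$. Served users pay $p\le b_T$. It remains to check the budget.

**Lemma 6.4 (Budget feasibility).** *For all reports and bids, $\sum_i\mathsf{rew}_i\le Tp$.*

*Proof.* We first show that every $S\subseteq V$ satisfies
$$\sum_{i\in S}\mu_T(i\mid S-i)\le\Phi_T(S)-T\sigma(a_T(S)).\tag{6}$$
This is trivial for $S=\emptyset$. Otherwise let $j$ attain the minimum $a=a_T(S)$, and let $H=H_T(S-j)$. Then
$$\Phi_T(S)-\mu_T(j\mid S-j)=T\rho(a)+\kappa\big((S-j)\setminus H\big).$$
Apply Lemma 6.1(3) to the other terms of the sum. Each of the $a$ members of $H$ contributes at most $Ty_{a+1}$, because $|H_T(S-i)|\ge a$. Each remaining $i$ contributes at most $\kappa_i$. Now (6) follows from (2).

Raising a cost cannot raise $T$. So for almost every $z>c_i$, we have $\beta_i(z)\le\mu_T(i\mid S_z-i)$. By (5) and (6),
$$\sum_i\mathsf{rew}_i\le\int_0^\infty\Big(qT-\Phi_T(S_z)+\sum_{i\in S_z}\mu_T(i\mid S_z-i)\Big)dz\le T\pi_T\le Tp.\qquad∎$$

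### 6.4 Incentive Compatibility

**Lemma 6.5.** *The mechanism satisfies UIC.*

*Proof.* Honest utility is nonnegative, and the prices $\pi_t$ do not depend on the bids. Consider a deviation by a user of value $v$, possibly with fake bids. We may assume that its real transaction is one of $T'$ served at a price $p'<v$. Its utility is at most $v-p'$.

Every bid above $p'$ is served in this run, so at most $T'-1$ bids of other users exceed $p'$. In the honest run, the number $j$ of bids above $p'$ is therefore at most $T'$, and the user's bid is among them. Since $b_j>p'\ge\pi_{T'}\ge\pi_j$, we have $T\ge j$. So the user is served, and $b_{T+1}\le p'$.

If $T\le T'$, then $\pi_T\le\pi_{T'}\le p'$. If $T>T'$, then $\pi_T\le b_T\le p'$. In both cases the honest price is at most $p'$. ∎

**Lemma 6.6.** *The mechanism satisfies $1$-VIC.*

*Proof.* Fix a validator $i$ of type $(c,K)$, the other reports, and the real bids. Let $\beta(z)$ be its target when it reports $(z,K)$ and injects nothing. Its honest utility is $U=\int_c^\infty\beta(z)\,dz\ge0$.

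It suffices to consider a pure deviation. This consists of a report $(c',K')$, a set of fake bids, and a dissemination behavior for each routing. Suppose $T'$ bids are served at price $p'$, and $n'$ of them are fake. Let $\mathsf{rew}'$ be the reward that $i$ is offered. Let $T'(z)$ and $\beta'(z)$ be the number served and the target of $i$ when $c'$ is replaced by $z$ in this deviation. We may assume that $i$ is active, since otherwise it earns nothing.

**Leaving work unfinished is not profitable.** Suppose that, under some routing of positive probability, a route containing $i$ is not finalized as assigned. The expected penalty is then at least $T'p'$, while $\mathsf{rew}'\le T'p'$ by Lemma 6.4. So the utility is at most $0$.

We may therefore assume that $i$ completes its work in every outcome, without exceeding its capacity. All served fake bids are then charged, and its utility is at most
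$$\mathsf{rew}'-c\,\beta'(c')-n'p'.\tag{7}$$

**Overreporting capacity is not profitable.** Suppose $K'>K$, and let $L=\lceil y_1T'\rceil+q$. If $L>K$, then $L>K_0$, and the test of $i$ assigns it more than $K$. This contradicts the assumption just made.

So $K\ge L$. By Lemma 6.1(4), the capacities $K$ and $K'$ give the same prices and marginals at all levels $t\le T'$, for every cost report. For cost reports $z\ge c'$, monotonicity shows that at most $T'$ bids are served under either capacity. Hence replacing $K'$ by $K$ leaves (7) unchanged. From now on we assume $K'\le K$.

**Fake bids and cost misreports are not profitable.** Write $\bar z=\max\{z,c'\}$. Since $\beta'$ is nonincreasing,
$$\mathsf{rew}'-c\,\beta'(c')=(c'-c)\beta'(c')+\int_{c'}^\infty\beta'(z)\,dz\le\int_c^\infty\beta'(\bar z)\,dz.\tag{8}$$
Below, $\mu$, $\lambda$, $S_z$ and $\pi_{T'}$ refer to the reported profile, in which $i$ has type $(c',K')$. Fix $z$ different from all reported costs, and let $P$ be the set of predecessors of $i$ when it reports $\bar z$. Then $S_z\subseteq P+i$.

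Since $T'(\bar z)\le T'$, at most $n'$ of the bids served under the report $\bar z$ are fake. So at least $s=(T'(\bar z)-n')^+$ of them are real. Prices are nondecreasing in the level, so at least $s$ bids are still served when the fake bids are removed. By monotonicity and Lemma 6.1(3),
$$\beta(z)\ge\beta(\bar z)\ge\mu_s(i\mid P)\ge\beta'(\bar z)-n'\big(q-\rho(|H_{T'}(P)|)\big).$$
Moreover, $\rho\ge\sigma$ and $|H_{T'}(P)|\ge a_{T'}(P+i)\ge a_{T'}(S_z)$. Therefore
$$\beta'(\bar z)\le\beta(z)+n'\lambda_{T'}(S_z).$$
Integrating, the right side of (8) is at most $U+n'\pi_{T'}\le U+n'p'$. So (7) is at most $U$. ∎

**Remark 6.7.** One may instead pay $\mathsf{rew}_i+c_i(x_i-\beta_i)$ for completed work. This covers the validator's cost in every outcome and is budget feasible in expectation. The new reward is nonnegative and has the same mean, so the incentive proofs still apply.

### 6.5 Welfare Guarantee

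We first identify the validators to delete. For nonempty $S$, let $i^*(S)$ be its member of largest capacity, with ties broken by index. Define the *core*
$$D_t(S)=\begin{cases}\emptyset&\text{if }H_t(S)=\emptyset,\\ H_t(S-i^*(S))+i^*(S)&\text{otherwise.}\end{cases}$$

**Lemma 6.8.** *Let $D=D_t(S)$ and $a=a_t(S)$. Then*
$$w\big((|D|-r)^+\big)=\sigma(a),\qquad\Phi_t(S)\ge t\sigma(a)+\kappa(S\setminus D).$$
*Moreover, $D_t(S)\subseteq D_{t'}(S')$ whenever $S\subseteq S'$ and $t\ge t'$.*

*Proof.* If $H_t(S)=\emptyset$, then $a=0$ and $\Phi_t(S)=\kappa(S)$, and all claims hold.

Otherwise let $i^*=i^*(S)$. For any other $i\in S$, the set $S-i$ arises from $S-i^*$ by replacing one validator with another of no smaller capacity. By Lemma 6.1(1), $i^*$ attains the minimum defining $a$. So $|D|=a+1$, and the first identity is (2). Also
$$\Phi_t(S)\ge\Phi_t(S-i^*)=t\rho(a)+\kappa(S\setminus D)\ge t\sigma(a)+\kappa(S\setminus D).$$

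If $i^*(S')=i^*$, the inclusion follows from Lemma 6.1(1). Otherwise $i^*(S')\notin S$. Note that $i^*\in H_t(S)$: if not, exchanging it for a member of $H_t(S)$ would give a minimizer not contained in $H_t(S)$. Hence
$$D\subseteq H_t(S)\subseteq H_{t'}(S'-i^*(S'))\subseteq D_{t'}(S').\qquad∎$$

**Theorem 6.9.** *Let $W$ be the expected welfare of the mechanism under honest behavior. There is a set $X$ of at most $r$ validators with the following property. If $\theta\in(0,1]$, and a routing of welfare $W'$ avoids $X$ and has $\theta x_i\le K_i-2q$ for all $i$, then $W\ge\theta W'$.*

*Proof.* Assume first that $T\ge1$.

**Choosing $X$.** We have $\pi_T\le p\le\pi_{T+1}$. For $z_0\in[0,\infty]$, put $u(z)=T+1$ when $z<z_0$ and $u(z)=T$ otherwise. As $z_0$ grows, $\int_0^\infty\lambda_{u(z)}(S_z)\,dz$ moves continuously from $\pi_T$ to $\pi_{T+1}$. Choose $z_0$ so that this integral equals $p$.

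By Lemma 6.8, the cores $D_z:=D_{u(z)}(S_z)$ form an increasing chain. Let $X$ consist of the first $r$ validators to enter the chain, or all of them if fewer enter. Then $|D_z\setminus X|=(|D_z|-r)^+$ for every $z$.

**Bounding the load on cheap validators.** Take a routing as in the statement, with $t$ transactions. Fix $z$, and write $S=S_z$, $D=D_z$, $u=u(z)$ and $a=a_u(S)$. The routing avoids $X$, so Lemma 6.8 gives
$$x(D)\le t\,w(|D\setminus X|)=t\sigma(a).\tag{9}$$
We claim that
$$\theta x(S\setminus D)\le\Phi_T(S)-T\sigma(a).\tag{10}$$
If $S=D$, concavity in the level gives $\Phi_T(S)\ge\frac Tu\Phi_u(S)\ge T\sigma(a)$. If $S\ne D$, use $\theta x_i\le\kappa_i-q$ to obtain
$$\theta x(S\setminus D)\le\kappa(S\setminus D)-q\le\Phi_u(S)-q-u\sigma(a)\le\Phi_T(S)-T\sigma(a).$$
The second inequality is Lemma 6.8. The third holds because $T\le u\le T+1$ and $\Phi$ has slope at most $q$ in the level. This proves (10).

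Adding $\theta$ times (9) to (10), and using $x(V)=qt$, we get
$$\theta x(V\setminus S_z)\ge qT-\Phi_T(S_z)+(\theta t-T)\,\lambda_{u(z)}(S_z).$$
Integrating over $z$ and applying (5) gives
$$\theta\sum_ic_ix_i\ge C+(\theta t-T)\,p.\tag{11}$$

**Comparing welfare.** Let $J$ be the set of transactions in the routing. Since $b_T\ge p\ge b_{T+1}$, inequality (11) yields
$$\theta W'\le\theta\sum_{j\in J}(b_j-p)+Tp-C\le\sum_{j\le T}(b_j-p)+Tp-C=W.$$

If $T=0$, take $u(z)=1$ for all $z$. Inequalities (9) and (10) hold as before, and integrating shows that a routing with $t\ge1$ transactions costs at least $t\pi_1$. Every bid is below $\pi_1$, so $W'\le0=W$. ∎

### 6.6 Polynomial-Time Implementation

By the exchange argument in Lemma 6.8, a heavy set is an initial segment of $S$ in decreasing order of capacity. So $H_t$, $\Phi_t$ and $a_t$ can be computed by sorting. The integrand defining $\pi_t$ has at most $m+1$ pieces.

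As a function of one reported cost $z$, each finite $\pi_t$ is nondecreasing and piecewise linear, with breakpoints at the other costs. Hence $\beta_i(z)$ is a step function with at most $m+N$ jumps. They occur where $z$ passes another cost or where some $\pi_t$ passes $b_t$. The rewards can therefore be computed exactly. Fact 3.2 and Lemma 6.3 give the lottery as an explicit list of polynomially many routings with their probabilities, which also determines the penalties.

*Proof of Theorem 1.2.* Feasibility follows from Lemmas 6.3 and 6.4, and the incentive properties from Lemmas 6.5 and 6.6. The running time is polynomial by the discussion above. For $\theta=1-2q/K_{\min}$, every capacity-feasible routing satisfies $\theta x_i\le K_i-2q$. Theorem 6.9 then gives $W\ge\theta\,\mathrm{OPT}([m]\setminus X)\ge\theta\,\mathrm{OPT}_{-r}$. ∎
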